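# A short proof of the asymptotic Bayes risk formula for the semi-supervised Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lelarge and Miolane determined the smallest classification error achievable on a high-dimensional mixture of two Gaussians when a fraction of the labels is revealed. Their proof rests on the replica-symmetric formula for the mutual information. We prove their theorem directly, for the same model and all values of the parameters. The posterior mean is a bounded martingale in the number of samples, so most samples barely move it. At such a sample, the Gaussian Poincaré inequality and integration by parts force its squared norm to be close to the solution of the fixed point equation. No free energy, interpolation, perturbation or message passing is involved.

## 1 Introduction

Semi-supervised learning combines labeled and unlabeled examples, and a basic question is how much the unlabeled ones are worth. Lelarge and Miolane [1] answered it for two Gaussian clusters, with a number of samples proportional to the dimension. They showed that the Bayes risk tends to $1-\Phi(\sqrt{q^*}/\sigma)$, where $\sigma$ is the noise level, $\Phi$ is the standard Gaussian distribution function and $q^*$ solves a scalar equation.

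A short cavity computation predicts this equation, if one assumes that the overlap between the signal and its estimate concentrates. In [1], concentration is deduced from the limit of the mutual information, which is a substantial theorem of spin glass type. Here we arrange the cavity computation so that it needs no such assumption. This has two outcomes.

**A finite-size inequality:** the distance between $q^*$ and the squared norm of the posterior mean is controlled by the gain in mean squared error from one more sample (Theorem 2). This single estimate gives both the concentration and the value of the limit.

**An elementary proof:** the theorem of [1] follows from this inequality and the pigeonhole principle. Beyond calculus and conditional expectation, the only tool is the Gaussian Poincaré inequality.

Section 2 states the theorem and Section 3 discusses earlier work. Section 4 explains the idea informally. The proof is in Section 5, with three short computations carried out in Section 7. Section 6 comments on the scope of the method.

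## 2 Model and main results

Fix $\alpha,\sigma>0$ and $\eta\in(0,1]$, and let $D\ge2$. Let $U$ be uniform on the unit sphere $\mathbb S^{D-1}$. For $j\geq1$, let $V_j$ be a uniform sign, $Z_j\sim\mathcal N(0,I_D)$ and $B_j\sim\mathrm{Bernoulli}(\eta)$. All these variables are independent. The $j$-th observation is the pair
$$
Y_j=V_jU+\sigma Z_j,\qquad S_j=B_jV_j ,
$$
and $\mathcal F_n$ is the $\sigma$-field generated by the first $n$ observations. The Bayes risk with $N$ training samples is
$$
R_D^*(\eta)=\inf_{\hat v}\ \mathbb P\big(\hat v\big((Y_j,S_j)_{j\le N},Y_{N+1}\big)\ne V_{N+1}\big),
$$
where $\hat v$ ranges over measurable functions with values in $\{-1,+1\}$. Limits are taken as $N,D\to\infty$ with $N/D\to\alpha$.

**Oracle risk.** Suppose that a point with uniform label $v$ has density $y\mapsto p(vy)$. The rule that answers $+1$ exactly on the set $A$ errs with probability
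$$
\mathrm{err}(p,A)=\frac12\int_{A^c}p(y)\,dy+\frac12\int_Ap(-y)\,dy .
$$
This is smallest for $A=\{y:p(y)\ge p(-y)\}$. For the density $g$ of $\mathcal N(m,\sigma^2I_D)$, the best set is the half-space $\{y:\langle m,y\rangle\ge0\}$, and
$$
\min_A\mathrm{err}(g,A)=1-\Phi(\|m\|/\sigma).\tag{1}
$$
An oracle who knows $U$ corresponds to $m=U$.

**Posterior mean.** Set
$$
m_n=\mathbb E[U\mid\mathcal F_n],\qquad Q_n=\|m_n\|^2,\qquad \delta_n=\mathbb E\|m_{n+1}-m_n\|^2 .
$$
Since $(m_n)$ is a martingale in the unit ball,
$$
\delta_n=\mathbb EQ_{n+1}-\mathbb EQ_n,\qquad \sum_{n\ge0}\delta_n\le1.\tag{2}
$$

**Main result.** For $\gamma\ge0$, let $W_\gamma\sim\mathcal N(\gamma,\gamma)$ and $\mathsf i_v(\gamma)=\gamma-\mathbb E\log\cosh W_\gamma$.

**Theorem 1** (Lelarge and Miolane [1]). *The function*
$$
f(q)=\alpha(1-\eta)\,\mathsf i_v(q/\sigma^2)+\frac{\alpha}{2\sigma^2}(1-q)-\frac12\big(q+\log(1-q)\big)
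$$
*has exactly one minimizer $q^*$ on $[0,1)$, and*
$$
R_D^*(\eta)\longrightarrow1-\Phi(\sqrt{q^*}/\sigma).
$$
*Moreover $Q_N\to q^*$ in $L^2$, and the classifier $\operatorname{sign}\langle m_N,Y_{N+1}\rangle$ attains the limiting risk.*

## 3 Related work

The proof in [1] starts from Miolane's formula for the mutual information in non-symmetric matrix estimation [2], adapted to revealed labels. That formula is proved with Guerra's interpolation, the Aizenman–Sims–Starr scheme and a perturbation that makes overlaps concentrate. In [1], the I-MMSE relation and an auxiliary tensor channel of order four then give the limit of the overlap. A second moment computation turns this limit into the risk.

Mutual information formulas of this kind can also be proved by adaptive interpolation [3] or, when the fixed point is unique, through the state evolution of approximate message passing [4]. Chen and Issa [5] deduce overlap concentration from differentiability of the limiting free energy. These results offer alternatives for individual steps of [1], but the route still passes through the mutual information. Nguyen and Couillet [6] give a short cavity derivation of the risk in a multitask extension of the model, but they assume that the overlaps converge to constants.

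Two works on linear regression are the closest to ours in method. Reeves and Pfister [7] add measurements one at a time, and show that the next measurement is nearly Gaussian whenever a summable increment is small. The same pigeonhole idea underlies the pinning lemma [8]. Barbier, Chen, Panchenko and Sáenz [9] replace the cavity step over coordinates by an integration by parts, after proving concentration from log-concavity. We borrow both ideas. Using an exact identity to show that a random quantity nearly solves its mean-field equation is in the spirit of Chatterjee's use of Stein's method [10].

The remaining ingredients are standard. Lemma 1 combines Tweedie's formula [11] with the bound on total variation by Fisher information that follows from a Poincaré inequality (see [12]). Lemma 2 uses an instance of the Nishimori identity. The concavity of the function $h$ below is [4, Lemma 6.1], and it is used for uniqueness in [1]. We reprove these facts in the form we need.

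## 4 Heuristic derivation of the main result

This section is motivation only, apart from the following definitions:
$$
h(\gamma)=\mathbb E\tanh W_\gamma,\qquad \rho(q)=\eta+(1-\eta)h(q/\sigma^2),\qquad G(q)=\frac{\sigma^2}{\alpha}\,q-(1-q)\rho(q).\tag{3}
$$

Given $\mathcal F_n$, a new point $X=U+\sigma Z$ of class $+1$ has a density $p$ that satisfies Tweedie's formula:
$$
\sigma^2\nabla\log p(x)=\mathbb E[U\mid\mathcal F_n,X=x]-x .
$$
If the new point does not move the posterior mean, the right side is $m_n-x$, so $p$ is the density of $\mathcal N(m_n,\sigma^2I_D)$. By (1), the risk is then $1-\Phi(\sqrt{Q_n}/\sigma)$. Also, the correlation between a training label and its posterior mean is then $\rho(Q_n)$.

To find $Q_n$, we integrate by parts on the sphere. This expresses $\sigma^2(D-1)\mathbb EQ_n$ as a sum of $n$ equal terms, one for each sample. In the Gaussian approximation each term is $\mathbb E[(1-Q_n)\rho(Q_n)]$, so $\mathbb E\,G(Q_n)\approx0$ when $n\approx\alpha D$.

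This alone does not determine $Q_n$, which is random. But one sample barely changes $Q_n$, so the computation can be repeated with any Lipschitz function of $Q_n$ as a weight. The weight $Q_n-q^*$ gives
$$
\mathbb E\big[(Q_n-q^*)\,G(Q_n)\big]\approx0 .
$$
The integrand is positive unless $Q_n=q^*$. This is why no separate concentration argument is needed.

## 5 Proof of the main result

Throughout, $C$ denotes a constant that depends only on $\alpha,\sigma,\eta$ and may change from line to line. We need the following scalar facts, proved in Section 7.1.

**Proposition 1.** *We have $h(\gamma)=\mathbb E\tanh^2W_\gamma$. The function $f$ has a unique minimizer $q^*$ on $[0,1)$, and*
$$
(q-q^*)\,G(q)\ge\eta\,(q-q^*)^2\qquad\text{for all }q\in[0,1].
$$

Let $p_n$ be the conditional density of $V_{n+1}Y_{n+1}$ given $\mathcal F_n$, and let $g_n$ be the density of $\mathcal N(m_n,\sigma^2I_D)$.

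**Theorem 2.** *For all $n\ge0$ and $D\ge2$,*
$$
\mathbb E\|p_n-g_n\|_1\le C\delta_n^{1/2},\tag{4}
$$
$$
\mathbb E(Q_n-q^*)^2\le C\Big(\delta_n^{1/4}+\Big|\frac{D-1}{n+1}-\frac1\alpha\Big|\Big).\tag{5}
$$

We first deduce Theorem 1.

*Proof of Theorem 1.* Let $k=\lfloor\sqrt N\rfloor$. By (2), there are integers $a\in[N-k,N-1]$ and $b\in[N+1,N+k]$ with $\delta_a,\delta_b\le1/k$. By (5), both $\mathbb EQ_a$ and $\mathbb EQ_b$ tend to $q^*$. By (2) again,
$$
\delta_N\le\mathbb EQ_b-\mathbb EQ_a\longrightarrow0 .
$$
Theorem 2 at $n=N$ now gives $Q_N\to q^*$ in $L^2$ and $\mathbb E\|p_N-g_N\|_1\to0$.

Given $\mathcal F_N$, a classifier is a set $A\subset\mathbb R^D$, and its error probability is $\mathrm{err}(p_N,A)$. For every $A$, this is within $\|p_N-g_N\|_1$ of $\mathrm{err}(g_N,A)$. By (1), the Bayes risk and the risk of $\operatorname{sign}\langle m_N,Y_{N+1}\rangle$ are therefore both equal to
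$$
\mathbb E\big[1-\Phi(\sqrt{Q_N}/\sigma)\big]+o(1),
$$
which tends to $1-\Phi(\sqrt{q^*}/\sigma)$. ∎

Theorem 2 rests on two lemmas, proved in Section 7.2. The first says that an observation which barely moves the posterior mean is nearly Gaussian.

**Lemma 1.** *Let $U$ be any bounded random vector in $\mathbb R^D$, with mean $m$. Let $X=U+\sigma Z$, with $Z\sim\mathcal N(0,I_D)$ independent of $U$. Let $p$ and $g$ be the densities of $X$ and of $\mathcal N(m,\sigma^2I_D)$, and set*
$$
\tau(x)=\frac{p(x)-p(-x)}{p(x)+p(-x)},\qquad t(x)=\tanh\frac{\langle m,x\rangle}{\sigma^2}.
$$
*Then*
$$
\|p-g\|_1^2\le\sigma^{-2}\,\mathbb E\big\|\mathbb E[U\mid X]-m\big\|^2,\qquad \mathbb E|\tau(X)-t(X)|\le4\|p-g\|_1 .
$$

The second is an exact identity for the model of Section 2.

**Lemma 2.** *For $n\ge1$ and any bounded measurable $\varphi:[0,1]\to\mathbb R$,*
$$
\sigma^2\,\frac{D-1}{n}\,\mathbb E\big[\varphi(Q_n)Q_n\big]
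=\mathbb E\Big[\varphi(Q_n)\Big(V_n\,\mathbb E[V_n\mid\mathcal F_n]-\langle m_n,U\rangle\Big)\langle V_nY_n,U\rangle\Big].
$$

*Proof of Theorem 2.* Fix $n$. Write $m,Q,\delta,p,g$ for $m_n,Q_n,\delta_n,p_n,g_n$, and $V,B$ for $V_{n+1},B_{n+1}$. Put
$$
Z=VZ_{n+1},\qquad X=VY_{n+1}=U+\sigma Z,\qquad m^+=\mathbb E[U\mid\mathcal F_n,X].
$$
The vector $Z$ is standard Gaussian, and $Z$, $V$, $B$ and $(U,\mathcal F_n)$ are independent. Define $\tau$ and $t$ as in Lemma 1, for the conditional law of $U$ given $\mathcal F_n$.

**Step 1: the new sample is nearly Gaussian.** On $\{B=1\}$, observation $n+1$ amounts to the pair $(X,V)$, so $m_{n+1}=m^+$. Hence
$$
\eta\,\mathbb E\|m^+-m\|^2=\mathbb E\big[B\,\|m_{n+1}-m\|^2\big]\le\delta.\tag{6}
$$
Lemma 1, applied conditionally on $\mathcal F_n$, and Jensen's inequality give (4). They also give
$$
\mathbb E|\tau(X)-t(X)|^2\le2\,\mathbb E|\tau(X)-t(X)|\le C\delta^{1/2}.\tag{7}
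$$

**Step 2: the weighted identity.** On $\{B=1\}$, the label $V$ is observed. On $\{B=0\}$, Bayes' rule gives $\mathbb E[V\mid\mathcal F_{n+1}]=\tau(Y_{n+1})$. Since $\tau$ is odd,
$$
V\,\mathbb E[V\mid\mathcal F_{n+1}]=B+(1-B)\tau(X).
$$
Let $\xi=\langle X,U\rangle=1+\sigma\langle Z,U\rangle$. Lemma 2, with $n+1$ samples and $\varphi(q)=q-q^*$, reads
$$
\sigma^2\frac{D-1}{n+1}\,\mathbb E\big[(Q_{n+1}-q^*)Q_{n+1}\big]
=\mathbb E\Big[(Q_{n+1}-q^*)\big(B+(1-B)\tau(X)-\langle m_{n+1},U\rangle\big)\,\xi\Big].\tag{8}
$$
Call this common value $J$.

**Step 3: the right side of (8).** Write $x\simeq y$ when $|x-y|\le C\delta^{1/4}$. We have $\delta\le1$ and $|Q_{n+1}-Q|\le2\|m_{n+1}-m\|$. Together with (7), this shows that
$$
m_{n+1}-m,\qquad Q_{n+1}-Q,\qquad \tau(X)-t(X)
$$
all have $L^2$ norm at most $C\delta^{1/4}$. On the right of (8), the factors other than $\xi$ are bounded by $2$ in absolute value, and $\mathbb E\xi^2=1+\sigma^2$. By the Cauchy–Schwarz inequality, and after averaging over $B$,
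$$
J\simeq\mathbb E\Big[(Q-q^*)\big(\eta+(1-\eta)t(X)-\langle m,U\rangle\big)\,\xi\Big].
$$

Let $\mathbb E_Z$ denote the average over $Z$ alone. Then $\mathbb E_Z\,\xi=1$. Since $\sigma^2\nabla t=(1-t^2)\,m$, Gaussian integration by parts gives
$$
\mathbb E_Z\big[t(X)\,\xi\big]=\mathbb E_Z\big[t(X)+\langle m,U\rangle\big(1-t(X)^2\big)\big].
$$
Therefore
$$
J\simeq\mathbb E\Big[(Q-q^*)\Big(\eta+(1-\eta)t(X)-\langle m,U\rangle\big(\eta+(1-\eta)t(X)^2\big)\Big)\Big].
$$

Conditioning on $(\mathcal F_n,X)$ replaces $\langle m,U\rangle$ by $\langle m,m^+\rangle$, which is within $\|m^+-m\|$ of $Q$. By (6), we may replace it by $Q$ at a cost of $C\delta^{1/2}$.

Given $\mathcal F_n$, the integrand is now a function of $X$ bounded by $2$ in absolute value. By (4), we may integrate it against $g$ instead of $p$, again at a cost of $C\delta^{1/2}$. Under $g$, the variable $\langle m,X\rangle/\sigma^2$ has the law of $W_{Q/\sigma^2}$. By Proposition 1, $t(X)$ and $t(X)^2$ then both have mean $h(Q/\sigma^2)$. Thus
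$$
J\simeq\mathbb E\big[(Q-q^*)(1-Q)\rho(Q)\big].\tag{9}
$$

**Step 4: comparison with the left side.** Since $\mathbb E|Q_{n+1}-Q|\le2\delta^{1/2}$, the left side of (8) satisfies
$$
\Big|J-\frac{\sigma^2}{\alpha}\,\mathbb E\big[(Q-q^*)Q\big]\Big|\le\sigma^2\Big|\frac{D-1}{n+1}-\frac1\alpha\Big|+C\delta^{1/2}.
$$
Combining this with (9) and Proposition 1, we get
$$
\eta\,\mathbb E(Q-q^*)^2\le\mathbb E\big[(Q-q^*)G(Q)\big]\le\sigma^2\Big|\frac{D-1}{n+1}-\frac1\alpha\Big|+C\delta^{1/4},
$$
which is (5). ∎

## 6 Conclusion

The Bayes risk of the semi-supervised Gaussian mixture can be obtained by studying the effect of a single sample. The hypothesis $\eta>0$, which is also that of [1], is used twice. In (6), the revealed labels play the role usually given to an artificial side channel. In Proposition 1, they ensure that $G$ has a single zero.

The argument is short because it uses the uniqueness of this zero. In a model with several stable fixed points, one would still have to decide which of them is attained. The mutual information formula of [2] does that, but Theorem 1 does not require it.

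## 7 Supplementary material

### 7.1 Gaussian channel

*Proof of Proposition 1.* Let $Z_0\sim\mathcal N(0,1)$. The law of $W_\gamma$ has density $e^{w-\gamma/2}$ with respect to the law of $\sqrt\gamma Z_0$. The function
$$
e^w(\tanh w-\tanh^2w)=\frac{\sinh w}{\cosh^2w}
$$
is odd, so $h(\gamma)=\mathbb E\tanh^2W_\gamma$.

Next, $e^w(1-\tanh w)=1/\cosh w=\mathbb E\,e^{iwT}$, where $T$ has the hyperbolic secant density $1/(2\cosh(\pi s/2))$. Therefore
$$
1-h(\gamma)=e^{-\gamma/2}\,\mathbb E\frac1{\cosh(\sqrt\gamma Z_0)}=\mathbb E\,e^{-\gamma(1+T^2)/2}.
$$
So $h$ is smooth, increasing and concave. It follows from (3) that $G''=2\rho'-(1-q)\rho''\ge0$ on $[0,1]$.

Since $G(0)=-\eta<0$ and $G(1)=\sigma^2/\alpha>0$, the function $G$ has a zero $q^*\in(0,1)$. By convexity, for $q\in[0,1]\setminus\{q^*\}$,
$$
\frac{G(q)}{q-q^*}\ge\frac{G(0)}{0-q^*}=\frac{\eta}{q^*}\ge\eta .
$$
This is the stated inequality.

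Finally, Gaussian integration by parts gives
$$
\mathsf i_v'(\gamma)=1-\mathbb E\Big[\tanh W_\gamma+\tfrac12\big(1-\tanh^2W_\gamma\big)\Big]=\tfrac12\big(1-h(\gamma)\big).
$$
Hence
$$
f'(q)=\frac{q}{2(1-q)}-\frac{\alpha}{2\sigma^2}\rho(q)=\frac{\alpha\,G(q)}{2\sigma^2(1-q)}.
$$
This has the sign of $q-q^*$, so $q^*$ is the unique minimizer of $f$ on $[0,1)$. ∎

### 7.2 Technical lemmas

*Proof of Lemma 1.* Differentiating $p(x)=(2\pi\sigma^2)^{-D/2}\,\mathbb E\,e^{-\|x-U\|^2/(2\sigma^2)}$ gives $\sigma^2\nabla\log p(x)=\mathbb E[U\mid X=x]-x$. Hence
$$
\sigma^2\,\nabla\log(p/g)(x)=\mathbb E[U\mid X=x]-m .
$$
The Gaussian Poincaré inequality [13, Theorem 3.20] states that every continuously differentiable $\ell\in L^2(g)$ satisfies
$$
\int\ell^2g-\Big(\int\ell g\Big)^2\le\sigma^2\int\|\nabla\ell\|^2g .
$$
Take $\ell=\sqrt{p/g}$ and write $r=\int\sqrt{pg}$. Then
$$
1-r^2\le\frac{\sigma^2}4\int\|\nabla\log(p/g)\|^2\,p=\frac1{4\sigma^2}\,\mathbb E\big\|\mathbb E[U\mid X]-m\big\|^2 .
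$$
The first claim follows, because by the Cauchy–Schwarz inequality
$$
\|p-g\|_1^2\le\int(\sqrt p-\sqrt g)^2\int(\sqrt p+\sqrt g)^2=4(1-r^2).
$$

For the second claim, note that $(1-t(x))\,g(x)=(1+t(x))\,g(-x)$. Therefore
$$
\big(p(x)+p(-x)\big)\big(\tau(x)-t(x)\big)=\big(1-t(x)\big)(p-g)(x)-\big(1+t(x)\big)(p-g)(-x).
$$
Take absolute values, use $|1\pm t|\le2$, and integrate in $x$. ∎

*Proof of Lemma 2.* For a smooth function $F$ on $\mathbb R^D$, integration by parts on the sphere reads
$$
(D-1)\int_{\mathbb S^{D-1}}u\,F(u)\,du=\int_{\mathbb S^{D-1}}\big(\nabla F(u)-\langle\nabla F(u),u\rangle\,u\big)\,du .
$$
This is Green's formula for $F$ and the coordinate functions $u_i$, whose spherical Laplacian is $-(D-1)u_i$.

Let $\mathcal G\supset\mathcal F_n$ be the $\sigma$-field generated by $(Y_j,V_j,B_j)_{j\le n}$. Given $\mathcal G$, the density of $U$ on the sphere is proportional to $F(u)=\exp\big(\sigma^{-2}\sum_{j\le n}\langle V_jY_j,u\rangle\big)$. Hence
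$$
\sigma^2(D-1)\,\mathbb E[U\mid\mathcal G]=\sum_{j=1}^n\mathbb E\big[V_jY_j-\langle V_jY_j,U\rangle\,U\ \big|\ \mathcal G\big].
$$
Take the scalar product with the $\mathcal F_n$-measurable vector $\varphi(Q_n)\,m_n$, and then take expectations. The samples are i.i.d. given $U$, and $m_n$ is a symmetric function of the observations, so the $n$ terms on the right are equal. Since $\mathbb E[\langle m_n,U\rangle\mid\mathcal F_n]=Q_n$, we obtain
$$
\sigma^2\,\frac{D-1}{n}\,\mathbb E\big[\varphi(Q_n)Q_n\big]
=\mathbb E\Big[\varphi(Q_n)\Big(V_n\langle Y_n,m_n\rangle-\langle m_n,U\rangle\langle V_nY_n,U\rangle\Big)\Big].
$$
Let $\bar v=\mathbb E[V_n\mid\mathcal F_n]$. Given $\mathcal F_n$, the two variables
$$
V_n\langle Y_n,m_n\rangle\qquad\text{and}\qquad\bar v\,\langle Y_n,U\rangle=V_n\bar v\,\langle V_nY_n,U\rangle
$$
have the same conditional expectation, namely $\bar v\,\langle Y_n,m_n\rangle$. Replacing the first by the second gives the lemma. ∎
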